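\documentclass[11pt]{extarticle}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{The Optimal Loss of the Online Multi-Armed Bandit\\ for Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the online multi-armed bandit problem, a player spends $K$ pulls on a stream of $N$ Bernoulli bandits with means drawn i.i.d.\ from a distribution $F$, and cannot return to a bandit after leaving it. Roy, Thirumalai and Zurier found the optimal loss up to a constant factor when $F$ behaves like a power near zero. We find it up to a factor $1+o(1)$ as $K\to\infty$, uniformly in $N$, for every distribution $F$. The answer is a one-line recursion, which is also accurate to within absolute constant factors for all $F$, $N$ and $K$. For uniform means and large $N$ it gives $\sqrt{2K}\coth(N/\sqrt{2K})$. We also treat the case where $F$ is unknown. One strategy is optimal up to a constant factor for all $F$ satisfying a doubling condition, and another attains the exact leading constant for all power-law tails. On the other hand, every strategy that does not know $F$ loses an unbounded factor on some fixed smooth density.
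\end{abstract}

\section{Introduction}

A player facing many bandits must decide how long to search before settling on one. If the means are drawn from a distribution $F$ and every payout counts as a loss, the answer depends on how $F$ behaves near $0$. It also depends on whether the $N$ bandits or the $K$ pulls run out first. Three versions of this question are closest to our work.

\begin{itemize}
\item In the \emph{infinite-armed bandit problem}, only the pulls are limited. Berry, Chen, Zame, Heath and Shepp \cite{BCZHS} proved the asymptotic lower bound $\sqrt{2K}$ for uniform means. Bonald and Prouti\`ere \cite{BP} matched it and found the exact constant for power-law tails. Chan and Hu \cite{CH} extended this to other payout distributions, again for power-law tails.
\item In \emph{optimal stopping}, the stream is limited but the means are seen exactly. Kennedy and Kertz \cite{KK} and, for minimization, Livanos and Mehta \cite{LM} found the asymptotic value for distributions in an extreme value domain of attraction. K\"uhne and R\"uschendorf \cite{KR} treated observation costs.
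\item In the \emph{online multi-armed bandit problem} of Roy, Thirumalai and Zurier \cite{RTZ}, both resources are limited and the means are hidden. They gave strategies that are optimal up to a constant factor when $F$ has a nonvanishing derivative of some order at $0$. They also handled an unknown $F$ from an equicontinuous family with bounds on that derivative.
\end{itemize}

\subsection{Our Problem}

We study the third version. The bandits arrive in order, with hidden means $p_1,\dots,p_N$ drawn i.i.d.\ from $F$. At any moment the player may pull the current bandit or abandon it for good, except that the last bandit cannot be abandoned. A pull of bandit $i$ gives heads (loss $1$) with probability $p_i$ and tails (loss $0$) otherwise. The game ends after $K$ pulls.

Let $L(N,K)$ be the least expected number of heads for a player who knows $F$. With $p\sim F$, define
\begin{equation}\label{eq:v}
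v_1=\E p,\qquad v_{n+1}=\E\min\Big\{p,\;v_n+\frac1K\Big\}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, is that for \emph{every} $F$,
\[
L(N,K)=(1+o(1))\,Kv_N\qquad\text{as $K\to\infty$, uniformly in $N$.}
\]
Moreover, $L(N,K)$ is within absolute constant factors of $Kv_N$ for all $F$, $N$ and $K$. Explicit strategies attain both upper bounds.

\subsubsection{Motivation}

To our knowledge, the leading constant for Bernoulli bandits was known only when one of the two limits is not binding, and only for regular tails. For uniform means and $K=N^2$, for instance, the bounds stated in \cite{RTZ} are $N/8$ and $6N$. We show that the answer is asymptotic to $\sqrt2\coth(1/\sqrt2)\,N\approx2.32N$.

Two questions raised in \cite{RTZ} also motivate this paper. The first asks about distributions outside their class, such as smooth densities that vanish to all orders at $0$. Theorem~\ref{thm:main} covers these, as well as atoms, gaps and oscillating tails. The second asks whether an unknown $F$ can be learned under fewer constraints, or whether this is impossible. Theorems~\ref{thm:doubling} and~\ref{thm:adaptive} weaken the constraints, and Theorem~\ref{thm:impossible} shows that they cannot be dropped. Stopping with an unknown distribution and \emph{exact} observations has been studied by Goldenshluger and Zeevi \cite{GZ} and by Kim, Grebennikova and Perchet \cite{KGP}.

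\subsubsection{An Application to Crowdsourcing}

In the interpretation proposed in \cite{RTZ}, bandits are workers, pulls are tasks and heads are mistakes. The exact constant tells us how large a pool of workers is worth having. With uniform error rates and large $K$, a pool of $\sqrt{2K}$ workers makes about $31\%$ more mistakes than an unlimited pool. A pool twice that size makes less than $4\%$ more.

\subsection{Notation and Definitions}

We write $F(x)=\P(p\le x)$ and $h=\min\{N,K\}$. We exclude the point mass at $0$, for which $L(N,K)=v_N=0$. The subscript in $\P_p$ and $\E_p$ denotes conditioning on the mean. We consider two settings:
\begin{itemize}
\item (Known distribution case): The strategy may depend on $N$, $K$ and $F$.
\item (Unknown distribution case): The strategy may depend only on $N$ and $K$. It is still compared with $L(N,K)$, the optimum for a player who knows $F$.
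\end{itemize}

\begin{definition}[Loss of a strategy]
If a strategy $S$ pulls bandit $i$ a total of $\tau_i$ times, its \emph{loss} is the expected number of heads, $S(N,K)=\E\sum_ip_i\tau_i$.
\end{definition}

\begin{definition}[The $v$ and $\beta$ numbers]
The numbers $v_n$, which depend on $K$, are given by \eqref{eq:v}. The $\beta$ numbers, as in \cite{RTZ}, are $\beta_1=\E p$ and $\beta_{n+1}=\E\min\{p,\beta_n\}$.
\end{definition}

By backward induction,
\begin{equation}\label{eq:stop}
Kv_N=\min_J\E[Kp_J+J-1],\qquad \beta_N=\min_J\E p_J,
\end{equation}
where $J\le N$ ranges over stopping rules that see the means. So $Kv_N$ is the loss of a player who sees each mean on arrival and pays one head per abandoned bandit. For an unlimited stream, this idealized player appears in \cite{BP,CH}.

Let $x_0$ be the left endpoint of the support of $F$. By induction, both sequences are nonincreasing, $\beta_n>0$, and
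\begin{equation}\label{eq:vbeta}
x_0\le\beta_n\le v_n\le\beta_n+n/K .
\end{equation}
The limit $\beta$ of $\beta_n$ satisfies $\E(\beta-p)_+=0$, so it equals $x_0$. Hence $v_n\to x_0$ as $\min\{n,K\}\to\infty$.

\begin{example}
Let $p$ be $0$ or $\frac12$ with equal probability, and let $K\ge4$. Then $v_{n+1}=\frac12(v_n+1/K)$, so $Kv_N=1+(K/4-1)2^{1-N}$. The search costs about one head, and the second term is the price of running out of bandits.
\end{example}

We begin with uniform means, where the recursion can be approximated by an explicit function. The two lemmas of that section hold for every $F$ and are used throughout the paper.

\section{Known Distribution: Uniform Case}

In this section, let $y(t)=\sqrt{2/K}\,\coth(t/\sqrt{2K})$. This function is decreasing and convex, and
\[
y'=\frac1K-\frac{y^2}2,\qquad \frac2t\le y(t)\le\frac2t+\sqrt{\frac2K}.
\]
Also $ty(t)$ is increasing, so a bounded shift of $t$ changes $y(t)$ by a factor $1+O(1/t)$, uniformly in $K$.

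\subsection{Lower bounds on optimal strategies}

Fix $K$. Call $w\ge0$ \emph{valid for $n$} if $L(n,k)\ge kw$ for all $0\le k\le K$. Thus $\E p$ is valid for $1$, and $x_0$ is valid for every $n$. Define
\[
\psi(p,w)=\begin{cases}p,&p\le w,\\[2pt] w+\dfrac1K\Big(1-\dfrac wp\Big)\big(1-(1-p)^K\big),&p>w.\end{cases}
\]

\begin{lemma}[Adding one bandit]\label{lem:lower}
For any $F$, if $w$ is valid for $n$, then $\min\{w,\E\psi(p,w)\}$ is valid for $n+1$.
\end{lemma}

\begin{proof}
Let $G_k=\max_\tau\E[(w-p)\tau]$, over stopping times $0\le\tau\le k$ for the flips of one bandit. The later bandits are independent of the first, so
\[
L(n+1,k)=\min_\tau\E[p\tau+L(n,k-\tau)]\ge kw-G_k .
\]

We first show that $G_k/k$ is nondecreasing. Let $\tau$ attain $G_k$. For $j<k$ we have $\E[w-p;\tau=j]\le0$, since otherwise one more pull on this event would be an improvement. Hence $a_j=\E[w-p;\tau\ge j]$ is nondecreasing for $1\le j\le k$, and $G_k=\sum_ja_j\le ka_k$. One more pull on $\{\tau=k\}$ gives $G_{k+1}\ge G_k+a_k\ge\frac{k+1}kG_k$.

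It remains to prove $w-G_K/K\ge\min\{w,\E\psi(p,w)\}$. Both sides are continuous in $F$ in total variation, so we may assume that $F$ gives mass to $(0,1)$. We may also assume $G_K>0$.

We use the stay-on-a-winner property of Bradt, Johnson and Karlin \cite{BJK}, whose proof we recall. After $a$ heads and $b$ tails, let $\mu=\mu(a,b)$ be the posterior mean and $\gamma_j(a,b)$ the optimal gain with $j$ pulls left. Then $\gamma_0=0$, $\mu(a,b+1)\le\mu\le\mu(a+1,b)$, and
\[
\gamma_j(a,b)=\big(w-\mu+\mu\gamma_{j-1}(a+1,b)+(1-\mu)\gamma_{j-1}(a,b+1)\big)_+ .
\]
Induction on $j$ gives
\[
\gamma_j(a+1,b)\le\big(w-\mu+\gamma_{j-1}(a+1,b+1)\big)_+\le\gamma_j(a,b+1).
\]
If $j\ge2$ and $\gamma_{j-1}(a,b+1)=0$, then $\gamma_{j-1}(a+1,b)=0$ and $w\le\mu(a,b+1)\le\mu$, so $\gamma_j(a,b)=0$. Therefore the optimal rule ``pull while $\gamma>0$'' never stops just after a tail while pulls remain.

Since $G_K>0$, this rule satisfies $\min\{T_1,K\}\le\tau\le K$, where $T_1$ is the time of the first head. We use $\E_p\tau\le K$ for $p\le w$, and $\E_p\tau\ge(1-(1-p)^K)/p$ for $p>w$. This gives $G_K\le K(w-\E\psi(p,w))$.
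\end{proof}

We will often write
\begin{equation}\label{eq:chi}
\E\psi(p,w)=\E\min\{p,w\}+\frac{\chi(w)}K,\qquad
\chi(w)=\E\Big[\Big(1-\frac wp\Big)\big(1-(1-p)^K\big);\,p>w\Big].
\end{equation}
By dominated convergence, $\chi(w)\to\P(p>0)$ as $w\to0$ and $K\to\infty$.

\begin{theorem}[A sharp lower bound]
For uniform means, $L(N,K)\ge(1-o(1))\sqrt{2K}\coth(N/\sqrt{2K})$ as $h\to\infty$.
\end{theorem}

\begin{proof}
Fix $0<\lambda<1$. Choose $t_0$ so that for $t,K\ge t_0$ we have $y(t)\le\frac12$, $\chi(\lambda y(t))\ge\lambda$ and $y(t+1)^2\ge\lambda y(t)^2$. For $w=\lambda y(t)$, convexity gives
\[
\E\psi(p,w)=w-\frac{w^2}2+\frac{\chi(w)}K\ge\lambda\big(y(t)+y'(t+1)\big)\ge\lambda y(t+1).
\]
By Lemma~\ref{lem:lower} and induction, $\lambda y(t_0+n)$ is valid for $n$. Let $h\to\infty$ and then $\lambda\to1$.
\end{proof}

\subsection{An asymptotically optimal strategy for Bernoulli Bandits}

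We need a test that keeps a bandit when $p$ is below a threshold $\theta$ and otherwise rejects it, usually after a single head. For a general $F$, bandits just above $\theta$ may far outnumber those below it. The test must therefore reject all of them eventually, and the cost of rejection must stay bounded however close $p$ is to $\theta$. We combine the early first-head check of \cite{BP} with checkpoints that become gradually more lenient. The latter idea is due to Grossman and Moshkovitz \cite{GM} and was developed by Gong and Sellke \cite{GS}.

Give each bandit an infinite sequence of flips, and let $T_r$ be the time of its $r$th head.

\begin{definition}[The test]
Fix a precision $\eps\in(0,\frac14]$. Let $r_0=1$ and $X_0=\eps/T_1$. For $j\ge1$ let
\[
r_j=\lceil48\eps^{-3}\rceil\,8^j,\qquad\delta_j=\eps2^{-j},\qquad X_j=e^{\delta_j}r_j/T_{r_j},
\]
with $1/\infty=0$. The \emph{test with threshold $\theta>0$} pulls the bandit and rejects it at its $r_j$th head, for the first $j$ with $X_j\ge\theta$. We then set $R=r_j$. If there is no such $j$, the bandit is \emph{kept} and $R=0$.
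\end{definition}

Write $\rho(p)=\P_p(R>0)$, $\bar\rho=\E\rho(p)$ and $\xi(\theta)=\E[R;R>1]$.

\begin{lemma}[Testing one bandit]\label{lem:test}
There is $D=D_\eps=O(\eps^{-3})$, depending only on $\eps$, such that for every $\theta$ and $F$:
\begin{enumerate}
\item[(a)] If $p>\theta$, then $\rho(p)=1$.
\item[(b)] If $p\le e^{-\eps}\theta$, then $\rho(p)\le\E_pR\le2\eps p/\theta\le\frac12$.
\item[(c)] For every $p$, $\E_pR\le D\min\{1,p/\theta\}$.
\item[(d)] $\xi(\theta)\le D\,\P(\eps/\theta<T_1<\infty)^{1/2}$. In particular, $\xi(\theta)\to0$ as $\theta\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $p=0$ then $R=0$, so let $p>0$. For $j\ge1$ put $Z_j=pT_{r_j}/r_j$, so that $X_j=pe^{\delta_j}/Z_j$. The strong law gives $X_j\to p$ almost surely, which proves (a).

For $s<1$ we have $\E_pe^{spT_1}=p/(e^{-sp}-1+p)\le1/(1-s)$. The usual Chernoff argument then gives
\begin{equation}\label{eq:chernoff}
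\P_p(Z_j\le\lambda)\le(\lambda e^{1-\lambda})^{r_j}\quad(\lambda\le1),\qquad
\P_p(Z_j\ge\lambda)\le(\lambda e^{1-\lambda})^{r_j}\quad(\lambda\ge1).
\end{equation}
The function $\lambda e^{1-\lambda}$ increases on $(0,1]$, and it is at most $e^{-(\ln\lambda)^2/3}$ when $|\ln\lambda|\le1$.

For (b), a union bound gives $\P_p(X_0\ge\theta)\le\eps p/\theta$. For $j\ge1$ put $\lambda=e^{\eps/2}p/\theta\le e^{-\eps/2}$ and $s=8^j/\eps\ge32$. Then $r_j\le s^3$ and $(r_j-1)\eps^2/12\ge3s$, so
\[
r_j\P_p(X_j\ge\theta)\le r_j\cdot e\lambda\cdot e^{-(r_j-1)\eps^2/12}\le4s^3e^{-3s}\frac p\theta\le\frac\eps{8^j}\cdot\frac p\theta .
\]
Summing over $j$ proves (b).

Now let $p$ be arbitrary and $j\ge1$. If $R=r_{j+1}$, then $X_j<X_{j+1}$, that is, $\ln Z_j-\ln Z_{j+1}>2\delta_{j+2}$. So either $\ln Z_j>\delta_{j+2}$ or $\ln Z_{j+1}<-\delta_{j+2}$, and
\[
\P_p(R=r_{j+1})\le2\exp(-r_j\delta_{j+2}^2/3)\le2\exp(-2^j).
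\]
Thus $\E_pR^2\le r_1^2+2\sum_{j\ge1}r_{j+1}^2\exp(-2^j)=O(\eps^{-6})$, uniformly in $p$ and $\theta$. Together with (b), this proves (c). Finally, $R>1$ implies $\eps/\theta<T_1<\infty$, so Cauchy--Schwarz gives (d).
\end{proof}

The \emph{threshold strategy} with thresholds $\theta_1,\dots,\theta_{N-1}$ tests the current bandit at $\theta_n$ when $n$ bandits remain after it. It always keeps the last bandit.

To bound its loss, imagine it running forever, and let $J$ be the bandit it keeps. The heads in the first $K$ pulls number at most the heads of the rejected bandits plus the heads among the first $K$ flips of bandit $J$. Changing a head into a tail cannot turn a kept bandit into a rejected one. Conditioning on all other flips therefore gives $\P_p(\text{flip $t$ is a head, and the bandit is kept})\le p(1-\rho(p))$. Hence
\begin{equation}\label{eq:account}
\text{loss}\le\E\sum_{i<J}R_i+K\,\E p_J=:Ku_N .
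\end{equation}
Here $u_1=\E p$ and $u_{n+1}=\E[p(1-\rho(p))]+\bar\rho\,u_n+\E R/K$, with the test run at $\theta_n$. Since $\E R\le\bar\rho+\xi(\theta_n)$, for every real $z$ we have
\begin{equation}\label{eq:step0}
u_{n+1}\le\E\big[p(1-\rho(p))+z\rho(p)\big]+\bar\rho\Big(u_n+\frac1K-z\Big)+\frac{\xi(\theta_n)}K .
\end{equation}
Parts (a) and (b) of the lemma give
\begin{equation}\label{eq:point}
p(1-\rho(p))+\theta\rho(p)\le\min\{e^{2\eps}p,\theta\}.
\end{equation}
Indeed, the left side is always at most $\theta$, and $\theta\le e^\eps p$ unless (b) applies, in which case the left side is at most $(1+2\eps)p$. Taking $z=\theta_n$ in \eqref{eq:step0}, we get
\begin{equation}\label{eq:step}
u_{n+1}\le\E\min\{e^{2\eps}p,\theta_n\}+\frac{\xi(\theta_n)}K\qquad\text{whenever }\theta_n\ge u_n+\frac1K .
\end{equation}

\begin{theorem}[The optimal loss for uniform means]
For uniform means, $L(N,K)\sim\sqrt{2K}\coth(N/\sqrt{2K})$ as $h\to\infty$.
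\end{theorem}

\begin{proof}
Only the upper bound remains. Fix $\eps$ and put $\lambda=e^{3\eps}$. Choose $t_0\ge1$ so that for $t,K\ge t_0$ the number $\theta=\lambda y(t)+1/K$ satisfies $\theta\le1$ and $\xi(\theta)\le\lambda-1$.

For $n<n_0$ take $\theta_n=1/t_0$. Each such test keeps its bandit with probability at least $1/(4t_0)$. If $n_0$ and then $K$ are large, it follows that
\[
u_{n_0}\le\frac1{t_0}+\Big(1-\frac1{4t_0}\Big)^{n_0-1}+\frac{n_0D}K\le\frac2{t_0}\le y(t_0).
\]
For $n\ge n_0$ put $t=t_0+n-n_0$ and $\theta_n=\lambda y(t)+1/K$. If $u_n\le\lambda y(t)$, then \eqref{eq:step} and convexity give
\[
u_{n+1}\le\theta_n-\frac{\theta_n^2}{2e^{2\eps}}+\frac{\lambda-1}K\le\lambda\big(y(t)+y'(t)\big)\le\lambda y(t+1).
\]
So $u_N\le\lambda y(t_0+N-n_0)$. Let $h\to\infty$ and then $\eps\to0$.
\end{proof}

\section{Known Distribution Case: General Distributions}\label{sec:general}

For a general $F$ there is no differential equation to compare with, and a small relative change in $N$ can change $v_N$ by a large factor. We therefore compare directly with \eqref{eq:v}. This works because the error in \eqref{eq:point} multiplies $p$ and not $\theta$, so it is paid once, by the bandit that is kept, instead of accumulating along the stream. The proofs for this section are in Appendix~\ref{app:general}.

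\begin{theorem}[The optimal loss for every distribution]\label{thm:main}
Let $F$ be any distribution on $[0,1]$ other than the point mass at $0$.
\begin{enumerate}
\item[(a)] For all $N$ and $K$, we have $\frac13Kv_N\le L(N,K)\le C_0Kv_N$, where $C_0$ is an absolute constant.
\item[(b)] We have
\[
\lim_{K\to\infty}\ \sup_{N\ge1}\left|\frac{L(N,K)}{Kv_N}-1\right|=0 .
\]
More precisely, fix $\eps\in(0,\frac14]$ and let $A_n=e^{\eps(4-1/n)}$. For $K\ge K_0(F,\eps)$ and all $N$, every strategy has loss at least $e^{-4\eps}Kv_N$, while the threshold strategy with precision $\eps$ and $\theta_n=A_nv_n+1/K$ has loss at most $e^{4\eps}Kv_N$.
\end{enumerate}
\end{theorem}

For power-law tails, which include the distributions of \cite{RTZ}, the recursion has an explicit asymptotic solution. Passing from a stopping problem with observation costs to a differential equation is a known step \cite{KR}. What is new is that the result equals the optimal loss for Bernoulli bandits.

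\begin{theorem}[Power-law tails]\label{thm:power}
Suppose $F(x)\sim Cx^m$ as $x\to0$, for real numbers $C,m>0$. Put $c=C/(m+1)$ and $\zeta=(cK)^{-1/(m+1)}$, and define $y(t)>\zeta$ by
\begin{equation}\label{eq:y}
\int_{y(t)}^\infty\frac{dx}{cx^{m+1}-1/K}=t .
\end{equation}
Then $v_N\sim y(N)$ and $L(N,K)\sim Ky(N)$ as $h\to\infty$.
\end{theorem}

When $N\gg K^{m/(m+1)}$ this gives $K\zeta$, the infinite-armed value of \cite{BP}. When $N\ll K^{m/(m+1)}$ it gives $K(cmN)^{-1/m}$, the value with exactly observed means \cite{KK,RTZ,LM}. The theorem describes the whole transition between the two.

\begin{example}[A density that vanishes to all orders]
Let $F(x)=e^{1-1/x}$ on $(0,1]$. Then $L(N,K)\sim K/\ln h$ as $h\to\infty$. Indeed, stopping in \eqref{eq:stop} at the first mean below $x=(1+\delta)/\ln h$ gives
\[
v_N\le x+\frac1{KF(x)}+e^{-(N-1)F(x)}=x+o(1/\ln h).
\]
Conversely, $p_J+(J-1)/K\ge\min_{i\le h}p_i$, and by a union bound this minimum exceeds $(1-\delta)/\ln h$ with probability tending to $1$.
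\end{example}

\section{Unknown Distribution Case}\label{sec:unknown}

We now hide $F$ from the player. Our first strategy needs only the following \emph{doubling condition}, for some $B\ge2$ that the player need not know:
\begin{equation}\label{eq:doubling}
F(Bx)\ge\min\{1,2F(x)\}\qquad\text{for all }x>0 .
\end{equation}
It holds with $B=2$ for $e^{1-1/x}$ and for every $F$ that is convex on $[0,1]$ with $F(0)=0$. It holds for some $B$ whenever $F(x)/x^m$ is bounded between positive constants on $(0,1]$, as in the families of \cite{RTZ}.

The strategy plays arbitrarily if $N<12$. Otherwise it sets $\eps=\frac14$ and $M=\lfloor N/3\rfloor$, lets $\ell\ge1$ be the least index with $r_\ell\ge\sqrt N$, and runs three stages.
\begin{enumerate}
\item Test bandit $i$ at threshold $i/K$, for $i=1,\dots,M$. (This rising threshold comes from the empirical algorithm of Chan and Hu \cite{CH}.)
\item Among the next $M$ bandits, find the smallest value $\hat\theta$ of the score $X=\max_{0\le j\le\ell}X_j$. To do so, test each bandit at the smallest score seen so far (initially $\infty$), but leave it at its $r_\ell$th head at the latest. A rejected bandit cannot lower the minimum, and the score of any other bandit has been observed.
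\item On the remaining bandits, use the threshold strategy with $\theta_n=\hat\theta e^{N/n}$.
\end{enumerate}

\begin{theorem}[A constant factor under doubling]\label{thm:doubling}
For all $N$, $K$ and all $F$ satisfying \eqref{eq:doubling}, this strategy has loss at most $C_BL(N,K)$, where $C_B$ depends only on $B$.
\end{theorem}

\begin{proof}
All constants below, including $c_1>0$, depend only on $B$. Let $Q(u)=\inf\{t:F(t)\ge u\}$, $x=Q(1/N)$ and $b=1/\log_2B$. Condition \eqref{eq:doubling} forces $F(0)=0$, so $x>0$. Iterating the condition gives
\begin{equation}\label{eq:growth}
F(sx)\ge\min\Big\{1,\frac{s^b}{2N}\Big\}\quad(s\ge1),\qquad F(sx)\le\frac{2s^b}N\quad(s<1).
\end{equation}
In particular $Q(1)\le(2N)^{1/b}x$. We compare both losses with
\[
W=\min_{1\le n\le N}\{n-1+KQ(1/n)\}\ \ge\ Kx .
\]

\emph{The optimum.} Let $n=\min\{N,\lceil W/2\rceil\}$, so that $KQ(1/n)\ge W/2$. With probability at least $\frac12$, the first $n$ means are all at least $Q(\frac1{2n})\ge Q(\frac1n)/B$. On this event $Kp_J+J-1\ge W/(2B)$ for every $J\le N$. By \eqref{eq:stop} and Theorem~\ref{thm:main}(a), $L(N,K)\ge W/(12B)$.

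It remains to show that the strategy has loss $O(W)$. Every strategy has loss at most $KQ(1)$, which equals $W$ if $W<1$ and is $O(Kx)$ if $N<12$. So assume $W\ge1$ and $N\ge12$. We count heads as in \eqref{eq:account}.

\emph{Stage 1.} Let $I$ be the number of bandits tested in this stage. A bandit kept here has mean at most $I/K$, so the stage contributes at most $(D+1)\E I$. Let $n$ attain $W$. By Lemma~\ref{lem:test}(b), each test with $i\ge2KQ(1/n)$ keeps its bandit with probability at least $1/(2n)$. Hence $\E I\le2KQ(1/n)+2n\le4W$. Stage 2 is reached with probability at most $\E I/M=O(W/N)$. It is thus enough to show that, given it is reached, Stages 2 and 3 contribute $O(N+Kx)$.

\emph{Stage 2.} The scores are i.i.d., so the expected number of strict record lows is at most $1+\ln M$. The stage costs at most $DM+r_\ell(1+\ln M)=O(N)$ heads in expectation.

\emph{Stage 3.} Rejections cost at most $DN$, so we must show $\E p_J=O(x)$. Let $t=sx<Q(1)$, where $s$ exceeds a large constant, and put $a=\ln(t/\hat\theta)$. Note that $F<1$ on $[0,t]$. We bound $\P(p_J>t)$ by splitting on the value of $a$.

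A bandit with $p\le e^{-6}t$ has score below $e^{-5}t$ with probability at least $\frac12$. So by \eqref{eq:growth},
\[
\P(a<5)\le\big(1-\tfrac12F(e^{-6}t)\big)^M\le\exp(-c_1s^b).
\]
Since $X\ge p/Z_\ell$, a score below $\theta$ requires $p<2\theta$ or $Z_\ell>2$. So by \eqref{eq:growth} and \eqref{eq:chernoff},
\[
\P(a>s^{b/4})\le2\big(2s\exp(-s^{b/4})\big)^b+Ne^{-0.3\sqrt N}.
\]
Finally, condition on a value of $\hat\theta$ with $5\le a\le s^{b/4}$. There are at least $N/a^2-1$ integers $n$ in $[N/a,N/(a-1)]$. They all occur in Stage 3, since $N/4\le N-2M-1$, and their thresholds lie in $[t/e,t]$. Each of these tests keeps its bandit with probability at least $\frac12F(t/4)$. The earlier thresholds of Stage 3 are smaller, so $p_J>t$ requires all these tests to reject. This has probability at most
\[
\exp\big(-\tfrac12(N/a^2-1)F(t/4)\big)\le2\exp(-c_1s^{b/2}).
\]
The integral of the sum of these three bounds over $s\le(2N)^{1/b}$ is $O(1)$. Hence $\E p_J=x\int_0^\infty\P(p_J>sx)\,ds=O(x)$.
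\end{proof}

For power-law tails we can recover the exact constant. As proposed in \cite{RTZ}, we learn the tail from the waiting times to the first head, at a price of one head per bandit. To \emph{fit on $M$ bandits}, observe $T_1$ for each of the next $M$ bandits. Let $t_1$ and $t_2$ be the $\lceil M^{2/3}\rceil$th and $\lceil M^{1/3}\rceil$th largest values, and set
\[
\hat m=\frac{\ln M}{3\ln(t_2/t_1)},\qquad\hat c=\frac{t_1^{\hat m}M^{-1/3}}{\Gamma(2+\hat m)},
\]
or $\hat m=\hat c=1$ if $t_1=t_2$.

\begin{theorem}[The exact constant for an unknown power law]\label{thm:adaptive}
Consider the following strategy, which is well defined for large $h$. Fit on $M_0=\lceil(\ln h)^6\rceil$ bandits to obtain an exponent $\hat m_0$. Fit again on $M_1=\lceil h^{\hat m_0/(4+4\hat m_0)}\rceil$ bandits to obtain $\hat m$ and $\hat c$. On the remaining bandits, use the threshold strategy with $\theta_n=\hat y(n)$ and precisions $\eps_n=1/(4+\ln\min\{n,K\})$, where
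\[
\hat y'=1/K-\hat c\,\hat y^{\hat m+1},\qquad\hat y(0)=1 .
\]
If $F(x)\sim Cx^m$ as $x\to0$ for some real $C,m>0$, then its loss is $(1+o(1))L(N,K)$ as $h\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:unknown}. We finish by showing that, unlike in the known distribution case, some condition on $F$ is needed even for a constant factor.

\begin{theorem}[No strategy works for all distributions]\label{thm:impossible}
Let $S$ be any strategy, possibly randomized, that depends only on $N$ and $K$. There is a fixed distribution $F$ with $0$ in its support, whose density is $C^\infty$ and vanishes to all orders at $0$, and there are $N_j,K_j\to\infty$, such that $S(N_j,K_j)/L(N_j,K_j)\to\infty$.
\end{theorem}

\begin{proof}
Let $H_0$ have a smooth density, with left endpoint $a>0$, and let $\lambda\ge200$. Put $x_1=ae^{-\lambda}$ and $x_2=ae^{-2\lambda}$. For $k=1,2$ fix a distribution $H_k$ with a smooth density supported in $[x_k/2,x_k]$. For $N$ a large multiple of $4$, let $q=\lambda/N$ and
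\[
F_1=(1-q)H_0+qH_1,\qquad F_2=(1-2q)H_0+qH_1+qH_2 .
\]
We claim that if $N$ and then $K$ are large, then $S(N,K)/L(N,K)\ge\lambda/100$ under $F_1$ or under $F_2$.

Say that a bandit drawn from $H_k$ has type $k$. Let $\alpha_i$ be the expectation of $\tau_i/K$ given that bandits $1,\dots,i-1$ have type $0$ and bandit $i$ has type $1$. It is the same under $F_1$ and $F_2$, and conditioning on later bandits does not change it. Let $\alpha$ be the average of $\alpha_i$ over $i\le N/4$. Under $F_1$, we sum over the disjoint events that bandit $i$ is the only one of type $1$. Under $F_2$, we sum over the disjoint events that define $\alpha_i$. For large $N$ and every $K$, this gives
\begin{align*}
\text{under }F_1:\quad S(N,K)/K&\ge\sum_{i\le N/4}q(1-q)^{N-1}a(1-\alpha_i)\ge\frac\lambda5\,ae^{-\lambda}(1-\alpha),\\
\text{under }F_2:\quad S(N,K)/K&\ge\sum_{i\le N/4}q(1-2q)^{i-1}\frac{x_1}2\alpha_i\ge\frac\lambda{10}\,ae^{-3\lambda/2}\alpha .
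\end{align*}

Next we bound $\beta_N$ using \eqref{eq:stop}. In both cases, accept any mean at most $2a$ among the last $\lfloor\sqrt N\rfloor$ bandits; one exists with probability $1-o(1)$. Before that, under $F_1$, accept type $1$. Under $F_2$, accept only type $2$ in the first half of the stream, and types $1$ and $2$ afterwards. As $N\to\infty$ we obtain, respectively,
\[
\beta_N\le x_1+2ae^{-\lambda}+o(1),\qquad\beta_N\le x_2+x_1e^{-\lambda/2}+2ae^{-3\lambda/2}+o(1).
\]
For fixed $N$, Theorem~\ref{thm:main} and \eqref{eq:vbeta} give $L(N,K)/K\to\beta_N$. So for large $N$ and then large $K$, $L(N,K)/K$ is at most $5ae^{-\lambda}$ under $F_1$ and at most $5ae^{-3\lambda/2}$ under $F_2$. The claim follows by taking $F_1$ if $\alpha\le\frac12$ and $F_2$ otherwise.

Now start from a smooth density $f_0$ supported in $[\frac12,1]$. Apply the claim to $f_{j-1}$ with $\lambda=200j$ to obtain $N_j,K_j\ge j$ and a density $f_j$ whose ratio at $(N_j,K_j)$ is at least $2j$. For fixed $N$ and $K$, both losses are continuous in total variation and $L>0$. So there is $\eta_j>0$ such that every density within $\eta_j$ of $f_j$ in the supremum norm has ratio at least $j$ at $(N_j,K_j)$.

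The distributions $H_1$ and $H_2$ are fixed before $N$. We can therefore take $N_j$ so large that $q\le4^{-j}$ and
\[
\|f_j-f_{j-1}\|_{C^j}\le2^{-j}\min\{1,\eta_1,\dots,\eta_{j-1}\}.
\]
Then $f_j$ converges, with all derivatives, to a density $f$ that is within $\eta_j$ of $f_j$ for every $j$. Each $f_j$ vanishes near $0$, so $f$ vanishes to all orders there. Since $\prod_j(1-2\cdot4^{-j})>0$, every added component retains positive mass, so $0$ is in the support of $f$.
\end{proof}

\section{Conclusion and Future Work}

For every known distribution, the online multi-armed bandit is equivalent to first order to a stopping problem in which means are visible and each abandoned bandit costs one head. When the distribution is unknown, the additional price is a factor $1+o(1)$ for power-law tails, at most a constant factor under doubling, and unbounded in general.

\subsection{Future Work}

The limit in Theorem~\ref{thm:main}(b) is for a fixed $F$, and we have not given a rate. For very flat densities a rate would be needed to determine the gap between the optimal loss and that of an oracle who picks the best of the $N$ bandits, since this gap can be of lower order than the loss. We also do not know exactly which families of distributions admit a constant factor, or whether one strategy can have the guarantees of both Theorem~\ref{thm:doubling} and Theorem~\ref{thm:adaptive}. Finally, our proofs treat only Bernoulli payouts.

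\begin{thebibliography}{99}
\bibitem{BCZHS} D.~A. Berry, R.~W. Chen, A.~Zame, D.~C. Heath and L.~A. Shepp. Bandit problems with infinitely many arms. \emph{Ann. Statist.} 25, 1997.
\bibitem{BP} T.~Bonald and A.~Prouti\`ere. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. \emph{NIPS}, 2184--2192, 2013.
\bibitem{BJK} R.~N. Bradt, S.~M. Johnson and S.~Karlin. On sequential designs for maximizing the sum of $n$ observations. \emph{Ann. Math. Statist.} 27, 1956.
\bibitem{CH} H.~P. Chan and S.~Hu. Infinite arms bandit: optimality via confidence bounds. arXiv:1805.11793.
\bibitem{GZ} A.~Goldenshluger and A.~Zeevi. Optimal stopping of a random sequence with unknown distribution. \emph{Math. Oper. Res.} 47, 29--49, 2022.
\bibitem{GS} X.-Y. Gong and M.~Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.
\bibitem{GM} O.~Grossman and D.~Moshkovitz. Amplification and derandomization without slowdown. arXiv:1509.08123.
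\bibitem{KK} D.~P. Kennedy and R.~P. Kertz. The asymptotic behavior of the reward sequence in the optimal stopping of i.i.d.\ random variables. \emph{Ann. Probab.} 19, 329--341, 1991.
\bibitem{KGP} J.~Kim, A.~Grebennikova and V.~Perchet. Asymptotically optimal learning for parametric prophet inequalities. arXiv:2606.26893.
\bibitem{KR} R.~K\"uhne and L.~R\"uschendorf. Optimal stopping with discount and observation costs. \emph{J. Appl. Probab.} 37, 2000.
\bibitem{LM} V.~Livanos and R.~Mehta. Minimization i.i.d.\ prophet inequality via extreme value theory: a unified approach. arXiv:2411.19851.
\bibitem{RTZ} U.~Roy, A.~Thirumalai and J.~Zurier. Online multi-armed bandit. arXiv preprint, July 2017.
\end{thebibliography}

\appendix

\section{Proofs of statements in Section \ref{sec:general}}\label{app:general}

\subsection{Proof of Theorem \ref{thm:main}(a)}

\begin{proof}
\emph{Lower bound.} We show by induction that $w=v_n/3$ is valid for $n$. This is clear for $n=1$. If $p\le3w$, then $3\psi(p,w)\ge3\min\{p,w\}\ge p$. If $p>3w$, then
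\[
3\psi(p,w)\ge v_n+\frac2K(1-e^{-Kp})\ge v_n+\min\{p,1/K\}.
\]
In both cases $3\psi(p,w)\ge\min\{p,v_n+1/K\}$, so $\E\psi(p,w)\ge v_{n+1}/3$. Since also $w\ge v_{n+1}/3$, Lemma~\ref{lem:lower} completes the induction.

\emph{Upper bound.} Take $\eps=\frac14$, $C_0=e^{1/2}+D$ and $\theta_n=C_0v_n+1/K$. We show by induction that $u_n\le C_0v_n$, starting from $u_1=v_1$. Since $K\theta_n\ge1$, Lemma~\ref{lem:test}(c) gives $\E_pR/K\le D\min\{p,1/K\}$. By \eqref{eq:point} and $u_n\le\theta_n$,
\[
u_{n+1}\le\E\Big[\min\{e^{1/2}p,\,C_0v_n+1/K\}+D\min\{p,1/K\}\Big]\le C_0\,\E\min\{p,v_n+1/K\}=C_0v_{n+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}

\begin{proof}
The sequence $A_n$ increases strictly from $e^{3\eps}$ to $e^{4\eps}$. Below, the index $n_*$ and the meaning of ``large $K$'' depend only on $F$ and $\eps$. For any fixed $n_*$ and $n<n_*$ we have $v_{n+1}\ge\beta_{n_*}>0$. So for large $K$,
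\begin{equation}\label{eq:early}
v_{n+1}-\frac1K\ge\frac{A_n}{A_{n+1}}v_{n+1}\quad\text{and}\quad(A_{n+1}-A_n)v_{n+1}\ge\frac DK\qquad(n<n_*).
\end{equation}

\emph{Lower bound.} We show by induction that $w=v_n/A_n$ is valid for $n$. This is clear for $n=1$. Since $w\ge v_{n+1}/A_{n+1}$, Lemma~\ref{lem:lower} gives the inductive step whenever $\E\psi(p,w)\ge v_{n+1}/A_{n+1}$. By \eqref{eq:chi},
\begin{equation}\label{eq:lowstep}
A_n\E\psi(p,w)\ge\E\min\{p,v_n\}+\frac{A_n\chi(w)}K\ge v_{n+1}-\frac{\P(p>0)-A_n\chi(w)}K .
\end{equation}
For $n<n_*$, the step follows from \eqref{eq:lowstep} and the first inequality in \eqref{eq:early}. We now choose $n_*$ to handle $n\ge n_*$.

If $x_0=0$, then $w\to0$ and $\chi(w)\to\P(p>0)>0$ as $\min\{n,K\}\to\infty$. Choose $n_*$ so that $e^{3\eps}\chi(w)\ge\P(p>0)$ for $n\ge n_*$ and large $K$. Then \eqref{eq:lowstep} gives the step.

If $x_0>0$, choose $n_*$ so that $v_n\le e^{3\eps}x_0$ for $n\ge n_*$ and large $K$. Then $v_n/A_n\le x_0$, which is always valid.

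\emph{Upper bound.} We show by induction that $u_n\le A_nv_n$. This is clear for $n=1$. Put
\[
\Delta_n(p)=A_n\min\{p,v_n+1/K\}-\min\{e^{2\eps}p,\theta_n\}\ \ge\ 0 .
\]
By \eqref{eq:step}, it suffices to prove
\begin{equation}\label{eq:need}
(A_{n+1}-A_n)v_{n+1}+\E\Delta_n(p)\ge\xi(\theta_n)/K .
\end{equation}
Recall that $\xi\le D$.

Suppose $x_0>0$. The event $p\le e^{\eps/2}x_0$ has a fixed positive probability, and on it $\Delta_n(p)\ge(e^{3\eps}-e^{5\eps/2})x_0$. So \eqref{eq:need} holds for all $n$ when $K$ is large.

Suppose $x_0=0$. If $p\ge v_n+1/K$, then $\Delta_n(p)\ge(A_n-1)/K$. As $\min\{n,K\}\to\infty$, the probability of this event tends to $\P(p>0)>0$, while $\theta_n\to0$ and hence $\xi(\theta_n)\to0$ by Lemma~\ref{lem:test}(d). So there is $n_*$ such that \eqref{eq:need} holds for $n\ge n_*$ and large $K$. For $n<n_*$ it follows from the second inequality in \eqref{eq:early}.
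\end{proof}

\subsection{Proof of Theorem \ref{thm:power}}

\begin{proof}
The function defined by \eqref{eq:y} is decreasing and satisfies $y'=1/K-cy^{m+1}$. The integrand in \eqref{eq:y} is at least $1/(cx^{m+1})$, and it is at most twice this when $cy^{m+1}\ge2/K$. Hence
\begin{equation}\label{eq:ybounds}
\max\{\zeta,(cmt)^{-1/m}\}\le y(t)\le2^{1/m}\max\{\zeta,(cmt)^{-1/m}\}.
\end{equation}
For $x\ge y$ we have $cx^{m+1}-1/K\ge(x/y)^{m+1}|y'|$, so $t\le y/(m|y'|)$. In other words,
\begin{equation}\label{eq:yslow}
t^{1/m}y(t)\text{ is nondecreasing.}
\end{equation}

Let $g(z)=\int_0^zF(x)\,dx$, so that $g(z)\sim cz^{m+1}$ as $z\to0$. The numbers $z_n=v_n+1/K$ satisfy $z_{n+1}=\Phi(z_n)$, where $\Phi(z)=z-g(z)+1/K$ is nondecreasing. For fixed $\lambda>0$, as $\min\{t,K\}\to\infty$, the differential equation together with \eqref{eq:ybounds} and \eqref{eq:yslow} gives
\[
\Phi(\lambda y(t))-\lambda y(t+1)=\frac{1-\lambda}K-cy(t)^{m+1}\big(\lambda^{m+1}-\lambda+o(1)\big).
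\]
For $t,K\ge t_0(\lambda)$, this is negative if $\lambda>1$ and positive if $\lambda<1$.

If $\lambda>1$, choose $n_1$ with $z_{n_1}\le(cmt_0)^{-1/m}\le y(t_0)$ for all large $K$. By induction, $z_{n_1+j}\le\lambda y(t_0+j)$ for all $j\ge0$. If $\lambda<1$, choose $t'\ge t_0$ with $y(t')\le\E p\le z_1$ for all large $K$. By induction, $z_{1+j}\ge\lambda y(t'+j)$.

By \eqref{eq:yslow} these bounded shifts are negligible, so $z_N\sim y(N)$. Since $1/K=o(\zeta)$, also $v_N\sim y(N)$. Now apply Theorem~\ref{thm:main}(b).
\end{proof}

\section{Proofs of statements in Section \ref{sec:unknown}}\label{app:unknown}

Throughout this appendix $F(x)\sim Cx^m$, and $c$, $\zeta$, $y$, $g$ and $z_n$ are as in Theorem~\ref{thm:power} and its proof. For integers $t\to\infty$, dominated convergence gives
\begin{equation}\label{eq:wait}
\P(T_1>t)=\int_0^1t(1-x)^{t-1}F(x)\,dx\sim C't^{-m},\qquad C'=C\,\Gamma(1+m)=c\,\Gamma(2+m).
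\end{equation}
The same asymptotic formula follows for real $t$.

\subsection{Approximate thresholds}

\begin{lemma}\label{lem:robust}
Fix $n_0$ and a sufficiently small $\eta>0$. Consider a threshold strategy with the precisions $\eps_n$ of Theorem~\ref{thm:adaptive} and with $|\ln(\theta_n/y(n))|\le\eta$ for $n_0\le n<N$. If $h\ge h_0(F,\eta,n_0)$, then $u_N\le(1+O(\eta))y(N)$. The implied constant depends only on $m$.
\end{lemma}

\begin{proof}
Put $f_n=F(z_n)$. By \eqref{eq:ybounds}, for $n_0\le n<N$ the threshold $\theta_n$ is at most a constant times $\min\{n,K\}^{-1/(m+1)}$. By Lemma~\ref{lem:test}(d) and \eqref{eq:wait}, $\xi(\theta_n)$ is at most a constant times $\eps_n^{-3}(\theta_n/\eps_n)^{m/2}$, which tends to $0$ as $\min\{n,K\}\to\infty$. Using also $z_n\sim y(n)$ and \eqref{eq:ybounds}, we can fix $n_1\ge n_0$ such that for $n_1\le n<N$ and $K\ge n_1$,
\begin{gather*}
\eps_n\le\eta,\qquad\xi(\theta_n)\le\eta,\qquad|\ln(\theta_n/z_n)|\le2\eta,\qquad\frac1{2n}\le f_n\le\frac12,\\
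F(e^{\pm3\eta}z_n)=(1+O(\eta))f_n,\qquad g(z_n)=\Big(\frac1{m+1}+O(\eta)\Big)z_nf_n .
\end{gather*}
By Lemma~\ref{lem:test}, $\rho(p)=1$ for $p>e^{3\eta}z_n$ and $\rho(p)\le2\eta$ for $p\le e^{-3\eta}z_n$. In between, $|p-z_n|=O(\eta)z_n$. Therefore
\[
\E\big[p(1-\rho(p))+z_n\rho(p)\big]\le v_{n+1}+O(\eta)z_nf_n,\qquad\bar\rho\le1-(1-O(\eta))f_n .
\]
Also $1/K\le g(z_n)\le z_nf_n$, because $z_{n+1}\le z_n$. So \eqref{eq:step0} with $z=z_n$ gives
\[
(u_{n+1}-v_{n+1})_+\le\big(1-(1-O(\eta))f_n\big)(u_n-v_n)_++O(\eta)z_nf_n .
\]
Divide by $z_{n+1}\ge z_n-g(z_n)\ge z_n/2$, and put $s_n=(u_n-v_n)_+/z_n$ and $\kappa=m/(2m+2)$. For small $\eta$ we obtain
\[
s_{n+1}\le(1-\kappa f_n)s_n+O(\eta)f_n,\qquad\text{and hence}\qquad s_N\le O(\eta)+s_{n_1}\prod_{n=n_1}^{N-1}\Big(1-\frac\kappa{2n}\Big).
\]
The product tends to $0$. The factor $s_{n_1}$ is bounded whatever the earlier thresholds are, since $z_{n_1}\ge\beta_{n_1}>0$ and $u_{n_1}\le1+\sum_{n<n_1}D_{\eps_n}/K$. As $v_N\sim z_N\sim y(N)$, the lemma follows.
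\end{proof}

\subsection{Proof of Theorem \ref{thm:adaptive}}

\begin{proof}
Fix a small $\eta>0$, and then a much smaller $\delta>0$. Implied constants may depend on $F$.

\emph{Accuracy of a fit.} Consider a fit on $M$ bandits, with $M$ large, and let $k\in\{1,2\}$. By \eqref{eq:wait}, the number of waiting times exceeding $(e^{\pm\delta}C'M^{k/3})^{1/m}$ is binomial with mean $(1+o(1))e^{\mp\delta}M^{1-k/3}$. By Chernoff's bound, outside an event of probability $4\exp(-c_\delta M^{1/3})$, with $c_\delta>0$,
\[
\Big|m\ln t_k-\ln C'-\frac k3\ln M\Big|\le\delta\qquad(k=1,2).
\]
Call the fit \emph{good} in this case. A good fit has $\hat m=m+O(\delta/\ln M)$, and consequently $\ln\hat c=\ln c+O(\delta)$.

\emph{Cost of fitting.} If the first fit is good, then $m/2\le\hat m_0\le2m$, so
\[
h^{m/(8m+8)}\le M_1\le h^{m/(2m+2)}+1 .
\]
The two fits then use $M_0+M_1$ bandits and as many heads. This number is both $o(N)$ and $o(K\zeta)=o(Ky(N))$. The probability that either fit is not good decays faster than any power of $h$. By \eqref{eq:ybounds}, $y(N)$ is at least a constant times $h^{-1/m}$, so this event contributes $o(Ky(N))$ to the loss.

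\emph{Accuracy of the thresholds.} Suppose both fits are good. Let $\bar y(t)=y(t+t_K)$, where $y(t_K)=1$. By \eqref{eq:y}, $t_K$ is bounded for large $K$. For $\bar y(N)\le x\le1$ we have $\ln(1/x)=O(\ln h)=O(\ln M_1)$, and so $\hat cx^{\hat m}=(1+O(\delta))cx^m$. With $\lambda=e^{\eta/2}$ and $\delta$ small enough, it follows that
\[
\hat c\,(x/\lambda)^{\hat m}\le cx^m\le\hat c\,(\lambda x)^{\hat m}\qquad(\bar y(N)\le x\le1).
\]
Hence, on $[0,N]$,
\[
(\lambda\bar y)'\ge\frac1K-\hat c\,(\lambda\bar y)^{\hat m+1},\qquad(\bar y/\lambda)'\le\frac1K-\hat c\,(\bar y/\lambda)^{\hat m+1}.
\]
Since $\hat y(0)=\bar y(0)=1$, the comparison principle for scalar differential equations gives $\bar y/\lambda\le\hat y\le\lambda\bar y$ on $[0,N]$. By \eqref{eq:yslow}, there is a fixed $n_0$ such that $|\ln(\hat y(n)/y(n))|\le\eta$ for $n_0\le n\le N$.

The remaining $N'=N-M_0-M_1$ bandits are independent of the fits. By Lemma~\ref{lem:robust}, they contribute at most $(1+O(\eta))Ky(N')$, and $y(N')\sim y(N)$ by \eqref{eq:yslow}. The total loss is thus at most $(1+O(\eta)+o(1))Ky(N)$. Since $\eta$ is arbitrary, Theorem~\ref{thm:power} completes the proof.
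\end{proof}

\end{document}
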